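\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Conf}{\ensuremath{\mathsf{Conf}}}
\newcommand{\optConf}{\ensuremath{\mathsf{optConf}}}
\newcommand{\optConfVal}{\ensuremath{\mathsf{optConfVal}}}
\newcommand{\MaxSat}{\ensuremath{\mathsf{MaxSat}}}
\newcommand{\MaxSatVal}{\ensuremath{\mathsf{MaxSatVal}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\FPNPlog}{\ensuremath{\mathrm{FP}^{\mathrm{NP}[\log]}}}
\newcommand{\key}{\operatorname{key}}

\title{Constraint Optimization over the Viterbi Semiring: Short Proofs}
\author{Claude}
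\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the Viterbi semiring, the variables of a propositional formula take values in $[0,1]$, conjunction is multiplication, and disjunction is maximum. With negation interpreted as $1-x$, the problem \optConfVal\ asks for the largest value of a given formula, and \optConf\ asks for an interpretation attaining it. Pavan, Meel, Vinodchandran and Bhattacharyya (AAAI 2023) placed both problems in \FPNP\ for formulas in negation normal form. They also proved that a CNF formula with $m$ clauses, at most $r$ of them simultaneously satisfiable, has value at most $1/4^{m-r}$, and deduced that both problems are \FPNPlog-hard.

We give simpler proofs of these theorems. The bound $1/4^{m-r}$ follows by picking a best literal from each clause and cancelling complementary pairs. This argument rounds any interpretation, optimal or not, to a truth assignment, so one chain of inequalities gives the reductions from both the value and the search version of \MaxSat. Membership of both problems in \FPNP\ follows from a single binary search over the integers.
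\end{abstract}

\section{Introduction}\label{sec:intro}

A formula in negation normal form can be evaluated in any commutative semiring once its literals are given values: one reads disjunction as the sum and conjunction as the product. The Boolean semiring gives ordinary truth. Other semirings record quantities such as cost, clearance level or confidence, and they underlie provenance analysis in databases and logic~\cite{GKT07,GT17}. Confidence is modelled by the Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$, which we equip with the negation $x\mapsto 1-x$. Here even a contradiction can have positive value. For instance, $x\wedge\neg x$ has value $1/4$ at $x=1/2$.

Pavan, Meel, Vinodchandran and Bhattacharyya~\cite{PMVB23} asked how hard it is to compute the best value of a formula over $\mathbb V$ (the problem \optConfVal) and to find a best interpretation (the problem \optConf). Their main result is that both problems lie in \FPNP\ and are hard for \FPNPlog. The technical core of the hardness part, and of their inapproximability theorem, is the inequality
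\begin{equation}\label{eq:main}
\optConfVal(\varphi)\le 1/4^{m-r},
\end{equation}
where $\varphi$ is a CNF formula with $m$ clauses and $r$ is the largest number of clauses satisfied by one truth assignment.

The only earlier proofs of these results that we know are the original ones. There, \eqref{eq:main} is obtained by fixing an optimal interpretation and sorting the clauses into three classes, according to whether their value is below, at, or above $1/2$. A truth assignment built from three rules controls two of the classes, an exchange argument using optimality controls the third, and a factorization over literals combines the estimates. Recovering a \MaxSat\ assignment takes four more claims about the structure of optimal interpretations. The \FPNP\ algorithm runs three searches, each with its own \NP\ language: one approximates the optimum, one identifies it in a Farey sequence, and one finds a proof tree attaining it. The Farey step could be replaced by an algorithm for rational search~\cite{Pap79,KM03,WV26}, but we will not need one.

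\subsection{Our Results}

We reprove the following results of~\cite{PMVB23} with no additional hypotheses.

\begin{enumerate}
\item For formulas in negation normal form, \optConfVal\ and \optConf\ are in \FPNP\ (Theorem~\ref{thm:upper}; Theorems~3.2 and~3.6 of~\cite{PMVB23}). We use a grid that contains an optimum and depends only on the size of the formula. One integer binary search then returns the value and the interpretation together.

\item Every CNF formula satisfies~\eqref{eq:main} (Theorem~\ref{thm:bound}; Theorem~3.7 of~\cite{PMVB23}). This is the principal simplification. The proof is one paragraph, and its only analytic ingredient is $x(1-x)\le 1/4$. It neither classifies the clauses nor assumes that the interpretation is optimal.

\item \MaxSatVal\ and \MaxSat\ metric reduce to \optConfVal\ and \optConf, respectively, on CNF formulas. Hence both of the latter are \FPNPlog-hard (Theorem~\ref{thm:hard}; Theorems~3.9 and~3.10 of~\cite{PMVB23}). No description of the optimal interpretations is needed.
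\end{enumerate}

The one result used without proof is Krentel's completeness theorem for \MaxSatVal. As in~\cite{PMVB23}, it serves only to turn the reductions into hardness statements. We do not revisit the approximation results of that paper or its results on other semirings.

\begin{remark}
Several ingredients come from earlier work. Expanding a formula into one monomial per proof tree is due to Gr\"adel and Tannen~\cite{GT17}, who also apply it to confidence maximization. Maximizing these monomials one variable at a time is from~\cite{PMVB23}, as is the formula $\varphi'$ of Section~\ref{sec:hard}. Storing a solution in the low-order digits of its objective value is a standard device (cf.~\cite{Kre88}). Cancelling complementary \emph{unit clauses} is familiar in \MaxSat\ solving, from the lower bound of Wallace and Freuder~\cite{WF96} and a rule of Niedermeier and Rossmanith~\cite{NR00}; see~\cite{LMP07}. Our observation is that this cancellation, applied to the literals selected by an interpretation, already proves~\eqref{eq:main}.
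\end{remark}

\noindent{\em Organization.} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} proves the three results in the order listed, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

A formula in \emph{negation normal form} is a tree whose internal nodes are labelled $\wedge$ or $\vee$ and whose leaves are literals $x_i,\neg x_i$ or constants $0,1$. Its \emph{size} $s$ is the number of leaves labelled by literals. We write $x_1,\dots,x_n$ for the variables that occur, so $n\le s$. A \emph{CNF formula} is a conjunction of $m$ clauses, each a disjunction of literals. Repeated clauses are counted with multiplicity. For a CNF formula $\varphi$ and a truth assignment $\alpha$, let $u(\varphi,\alpha)$ be the number of clauses that $\alpha$ falsifies.

An \emph{interpretation} is a map $\pi:\{x_1,\dots,x_n\}\to[0,1]$, extended to literals by $\pi(\neg x_i)=1-\pi(x_i)$. A constant evaluates to itself, a literal $\ell$ has value $\Conf(\ell,\pi)=\pi(\ell)$, and
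\begin{align*}
\Conf(\psi\vee\chi,\pi)&=\max\{\Conf(\psi,\pi),\Conf(\chi,\pi)\},\\
\Conf(\psi\wedge\chi,\pi)&=\Conf(\psi,\pi)\cdot\Conf(\chi,\pi).
\end{align*}
An empty clause would force the value $0$ and make the bounds of Section~\ref{sec:maxsat} trivial, so we assume there that clauses are nonempty.

\subsection{Optimization Problems and Complexity Classes}

\begin{definition}
For $\varphi$ in negation normal form, let $\optConfVal(\varphi)=\max_\pi\Conf(\varphi,\pi)$. The problem \optConfVal\ asks for this number, and \optConf\ asks for a maximizing $\pi$. For a CNF formula $\varphi$ with $m$ clauses, \MaxSatVal\ asks for $r=m-\min_\alpha u(\varphi,\alpha)$, and \MaxSat\ asks for a minimizing $\alpha$.
\end{definition}

Numbers are written exactly, as quotients of binary integers. The proof of Theorem~\ref{thm:upper} shows that the maximum exists and is attained at a rational point.

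A problem is in \FPNP\ if a polynomial-time algorithm with an \NP\ oracle solves it, and in \FPNPlog\ if logarithmically many queries suffice.

\begin{definition}[Metric reduction~\cite{Kre88}]
A problem $f$ \emph{metric reduces} to a problem $g$ if there are polynomial-time maps $h_1,h_2$ such that, whenever $y$ is a correct answer to $g$ on $h_1(z)$, the string $h_2(z,y)$ is a correct answer to $f$ on $z$.
\end{definition}

\begin{theorem}[Krentel~\cite{Kre88}]\label{thm:krentel}
Every function in \FPNPlog\ metric reduces to \MaxSatVal.
\end{theorem}

The following fact is needed only in Section~\ref{sec:upper}.

\begin{proposition}\label{prop:peak}
For integers $a,b\ge0$, not both zero, the point $a/(a+b)$ maximizes $x^a(1-x)^b$ on $[0,1]$.
\end{proposition}

\begin{proof}
If $a=0$ the function is decreasing, and if $b=0$ it is increasing. Otherwise its derivative on $(0,1)$ has the sign of $a-(a+b)x$.
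\end{proof}

\section{The Complexity of Confidence Maximization}\label{sec:main}

\paragraph{An Illustrative Example.}
Both of our arguments can be seen on $\varphi=(x)\wedge(x)\wedge(\neg x\vee y)\wedge(\neg y)$. Its value is
\[
\max\{\,x^2(1-x)(1-y),\ x^2y(1-y)\,\}.
\]
The first term peaks at $(2/3,0)$ with value $4/27$, and the second at $(1,1/2)$ with value $1/4$. The coordinates of these points have denominators bounded by the size of $\varphi$, so we can name a common denominator without knowing which term wins. This gives the algorithm.

Now take the interpretation $(2/3,0)$, which is not optimal. The best literals of the four clauses are $x,x,\neg x,\neg y$. One pair $x,\neg x$ can be removed from this list, and that pair alone holds the product to at most $1/4$. Making the leftover literals $x,\neg y$ true falsifies just one clause. So one pair accounts for both a factor $1/4$ and a lost clause. This gives the relation to \MaxSat.

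\subsection{An Upper Bound for General Formulas}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For formulas in negation normal form, both \optConfVal\ and \optConf\ are in \FPNP.
\end{theorem}

\noindent{\em Proof Idea:} Some optimal interpretation uses only multiples of $1/s!$. After scaling, such an interpretation and its value fit into one integer of polynomial length, with the value in the leading digits. We search for the largest such integer.

\begin{proof}
Let $\varphi$ have size $s\ge1$; a formula without variables is evaluated directly. Put $N=s!$, and let $G$ be the set of interpretations with values in $\{0,1/N,2/N,\dots,1\}$.

Products of nonnegative numbers distribute over maxima. Multiplying out therefore expresses $\Conf(\varphi,\pi)$ as the maximum of a fixed finite family of products of leaves, none of which uses a leaf twice. Each of these terms is identically zero or has the form
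\[
\prod_{i=1}^n\pi(x_i)^{a_i}\bigl(1-\pi(x_i)\bigr)^{b_i},
\qquad\text{where }\sum_{i=1}^n(a_i+b_i)\le s .
\]
By Proposition~\ref{prop:peak}, such a term is maximized by $\pi(x_i)=a_i/(a_i+b_i)$, read as $0$ when $a_i=b_i=0$. This point lies in $G$. Since every term attains its maximum in $G$, so does $\Conf(\varphi,\cdot)$.

For $\pi\in G$, the same expansion shows that $N^s\Conf(\varphi,\pi)$ is an integer between $0$ and $N^s$. This also holds with any subformula in place of $\varphi$, so evaluating $\varphi$ from the leaves upward takes polynomial time. Let $B=N+1$ and define the integer
\[
\key(\pi)=N^s\Conf(\varphi,\pi)\cdot B^n+\sum_{i=1}^n N\pi(x_i)\,B^{i-1}.
\]
The sum on the right is less than $B^n$, so an interpretation with the largest key is optimal. The language
\[
\{\langle\varphi,k\rangle \mid \key(\pi)\ge k\text{ for some }\pi\in G\}
\]
is in \NP, with $\pi$ as the witness. All keys are less than $B^{s+n}$, so binary search finds the largest one with polynomially many queries. Divide it by $B^n$. The quotient is $N^s\optConfVal(\varphi)$, and the base-$B$ digits of the remainder, divided by $N$, form an optimal interpretation.
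\end{proof}

\begin{remark}
We chose $N=s!$ for brevity. A different key needs only $O(s\log s)$ queries for $s\ge2$, compared with $O(ns\log s)$ in~\cite{PMVB23}. Search over the points $\pi(x_i)=a_i/(a_i+b_i)$ with $\sum_i(a_i+b_i)\le s$, each encoded by the string $1^{a_1}01^{b_1}0\cdots1^{a_n}01^{b_n}0$ padded on the right to $3s$ bits. At these points $\Conf(\varphi,\pi)$ has denominator at most $s^s$, so distinct values differ by at least $s^{-2s}$. Take as key the integer $\lfloor s^{2s}\Conf(\varphi,\pi)\rfloor$ in binary, followed by the encoding. The largest key again names an optimal $\pi$, and evaluating $\varphi$ at $\pi$ gives the exact optimum.
\end{remark}

\subsection{Relation to \MaxSat\ for CNF Formulas}\label{sec:maxsat}

\begin{theorem}\label{thm:bound}
If $\varphi$ is a CNF formula with $m$ clauses and no truth assignment satisfies more than $r$ of them, then $\optConfVal(\varphi)\le1/4^{m-r}$.
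\end{theorem}

Every assignment $\alpha$ has $u(\varphi,\alpha)\ge m-r$, so the theorem is immediate from the following lemma.

\begin{lemma}[Pairing]\label{lem:pair}
For every CNF formula $\varphi$ and every interpretation $\pi$, there is a truth assignment $\alpha$ with
\[
\Conf(\varphi,\pi)\le 4^{-u(\varphi,\alpha)}.
\]
If $\pi$ is rational, such an $\alpha$ can be computed from $\varphi$ and $\pi$ in polynomial time.
\end{lemma}

\begin{proof}
From each clause pick a literal of largest value under $\pi$. This gives a list $\ell_1,\dots,\ell_m$ with $\Conf(\varphi,\pi)=\prod_j\pi(\ell_j)$. As long as two entries of the list are complementary, remove those two entries, and let $t$ be the number of pairs removed. Each pair contributes a factor $\pi(x)(1-\pi(x))\le1/4$ to the product, and every other factor is at most $1$. Hence $\Conf(\varphi,\pi)\le4^{-t}$. No two remaining entries are complementary, so some assignment $\alpha$ makes them all true. Like every assignment, $\alpha$ makes exactly one entry of each removed pair false. Thus exactly $t$ of the entries $\ell_1,\dots,\ell_m$ are false, and $u(\varphi,\alpha)\le t$. For rational $\pi$, each of these steps takes polynomial time.
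\end{proof}

\begin{remark}
The negation enters only through the bound on a single pair. If $1-x$ is replaced by any map $\nu:[0,1]\to[0,1]$ with $x\,\nu(x)\le\gamma$ for all $x$, where $0<\gamma\le1$, then the same proof gives $\Conf(\varphi,\pi)\le\gamma^{m-r}$ for every $\pi$.
\end{remark}

\subsection{\FPNPlog-Hardness}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There are metric reductions from \MaxSatVal\ to \optConfVal\ and from \MaxSat\ to \optConf\ that produce CNF formulas. Consequently, \optConfVal\ and \optConf\ are \FPNPlog-hard under metric reductions, even on CNF formulas.
\end{theorem}

\begin{proof}
Let $\varphi=C_1\wedge\dots\wedge C_m$ have \MaxSatVal\ equal to $r$. Following~\cite{PMVB23}, take new variables $y_1,\dots,y_m$ and put
\[
\varphi'=\bigwedge_{j=1}^m\bigl((C_j\vee y_j)\wedge\neg y_j\bigr).
\]
Give the old variables the $0/1$ values of an assignment satisfying $r$ clauses. Give $y_j$ the value $0$ if $C_j$ is satisfied and $1/2$ if it is not. The $j$th conjunct then has value $1$ or $1/4$, respectively, so $\optConfVal(\varphi')\ge4^{-(m-r)}$.

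Now let $\pi$ be any optimal interpretation of $\varphi'$. Let $\alpha'$ be the assignment that Lemma~\ref{lem:pair} gives for $\varphi'$ and $\pi$, and let $\alpha$ be its restriction to the old variables. If $\alpha$ falsifies $C_j$, then $\alpha'$ falsifies one of $C_j\vee y_j$ and $\neg y_j$. Hence $u(\varphi',\alpha')\ge u(\varphi,\alpha)$, and
\[
4^{-(m-r)}\;\le\;\Conf(\varphi',\pi)\;\le\;4^{-u(\varphi',\alpha')}\;\le\;4^{-u(\varphi,\alpha)}\;\le\;4^{-(m-r)}.
\]
So equality holds throughout. In particular $r=m+\log_4\optConfVal(\varphi')$, which is the first reduction. Also $\alpha$, which is computed from $\pi$ in polynomial time, satisfies exactly $r$ clauses of $\varphi$, which is the second. Either answer yields $r$ in polynomial time, so hardness follows from Theorem~\ref{thm:krentel}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The complexity bounds of~\cite{PMVB23} for exact optimization over the Viterbi semiring rest on two elementary facts. A formula of size $s$ has an optimal interpretation in multiples of $1/s!$. In a CNF formula, each cancelled pair of best literals contributes a factor of at most $1/4$ and costs at most one clause. The first fact gives membership in \FPNP, and the second gives the \MaxSat\ bound and both reductions. The arguments here do not close the gap between \FPNPlog-hardness and membership in \FPNP.

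\end{document}
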